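\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\xc}[1]{\par\medskip\noindent{\em #1}}
\newcommand{\mab}[1]{\par\medskip\noindent{\bf #1}}

\title{Bilinear Super-linearizability and Finite-Dimensionality of the Lie Algebra Are Decidable for Polynomial Control Systems over $\Q$}
\author{Claude}
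\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial control-affine system has an exact bilinear lifting precisely when the iterated Lie derivatives of its outputs span a finite-dimensional space. This classical criterion does not say when to stop differentiating. We give a stopping rule in every dimension and for any number of inputs. Suppose that the system has $n$ states, degree at most $d$, and integer coefficients of absolute value at most $H$. If the span is finite-dimensional, then its elements have degree at most $(2H)^C$, where $C$ is computable from $n$ and $d$. Hence, for rational coefficients, the existence of a bilinear lifting is decidable. So is the finite-dimensionality of the Lie algebra generated by the vector fields. For fixed $n$ and $d$, the dimension of this algebra, when finite, is at most polynomial in $H$, and it can exceed $H^{n-1}$. When the output is the whole state, the degree bound depends on $n$ and $d$ alone and holds for all real coefficients.
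\end{abstract}

\section{Introduction}

Koopman~\cite{koopman} and Carleman~\cite{carleman} showed how to replace a nonlinear system by a linear one acting on functions of the state. In the presence of inputs, the same construction gives a bilinear system, and the case where finitely many functions suffice has been studied for fifty years~\cite{lo,fk,gp}. This paper shows how to recognize that case for systems
\begin{equation}\label{eq:sys}
\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad y=h(x),
\end{equation}
where $x\in\R^n$, and where the vector fields $f_i$ and the outputs $h=(h_1,\dots,h_q)$ are polynomial.

The difficulty is already visible in the planar system
\begin{equation}\label{eq:ex}
\dot x_1=1+ux_1^2,\qquad \dot x_2=-\lambda ux_1x_2,\qquad y=x_2 .
\end{equation}
The observables $z_k:=x_1^kx_2$ obey
\begin{equation}\label{eq:exlift}
\dot z_k=kz_{k-1}+(k-\lambda)uz_{k+1},\qquad y=z_0 .
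\end{equation}
If $\lambda$ is a nonnegative integer, then $z_0,\dots,z_\lambda$ form a closed bilinear system. For any other $\lambda$, the equations never close. Thus a calculation that has produced a million new observables may still terminate, and no bound in terms of dimension and degree can exist.

We prove that the degree of the observables is nevertheless bounded by a power of the size of the coefficients, when these are integers. This yields a decision procedure. It also settles a second question: do given polynomial vector fields generate a finite-dimensional Lie algebra? That property is Lie's criterion for the existence of a superposition rule~\cite{lie}. We show that it is decidable in every dimension when the coefficients are rational.

Our starting point is the work of Belabbas and Chen~\cite{bc}, who consider systems without inputs and with $h(x)=x$. They prove that such a system is super-linearizable if the cycles of its weighted dependency graph have constant weight products. Their proof adjoins observables in fewer than $n$ nested rounds. We show that, with no assumption on the graph, $n$ rounds determine the degree of the observables of any system that has a bilinear lifting. In each of our rounds, one vector field at a time is iterated (Proposition~\ref{prop:blocks}).

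The closest earlier results that we know are the following. Fliess and Kupka~\cite{fk} characterized bilinear liftings by the finite-dimensionality of the observation space, without a test for it. For a single vector field and $h(x)=x$, van den Essen~\cite{essen} gave a test in the plane, and the question in higher dimensions is raised in~\cite{hb}. For Lie algebras of polynomial vector fields, an algorithmic criterion in the plane appeared recently in~\cite{planar}. Lie algebras generated by locally finite vector fields are studied in~\cite{kz,rigid}, and linear liftings of discrete-time control systems in~\cite{shang}.

Section~\ref{sec:results} states the results. Section~\ref{sec:proof} contains their proofs and the algorithm, and Section~\ref{sec:end} lists some remaining questions.

\xc{Terminology and notation.} We let $\N=\{0,1,\dots\}$ and $\deg 0=-\infty$. The bounds $d$ and $H$ are positive integers. A family of polynomials has {\em height at most $H$} if all its coefficients are integers of absolute value at most $H$. We write $\cL_fg=\frac{\partial g}{\partial x}f$ and $D_i=\cL_{f_i}$. To a word $w=a_{i_1}\cdots a_{i_k}$ in the letters $a_0,\dots,a_m$, of length $|w|=k$, we attach the operator $D_w=D_{i_1}\cdots D_{i_k}$. The empty word gives the identity. A word has {\em at most $j$ blocks} if it can be written as $a_{i_1}^{k_1}\cdots a_{i_j}^{k_j}$ with $k_1,\dots,k_j\in\N$.

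\section{Statement of the Results}\label{sec:results}

\begin{definition}[Bilinear super-linearization]
System~\eqref{eq:sys} is {\em bilinearly super-linearizable} if there are a map $p:\R^n\to\R^r$ and constant matrices $A_0,\dots,A_m,\Pi$ with the following property. For every initial state and every piecewise constant input, the solution of
\[
\dot z=\Big(A_0+\sum_{i=1}^mu_iA_i\Big)z,\qquad z(0)=p(x(0)),
\]
satisfies $\Pi z(t)=h(x(t))$ for as long as $x(t)$ exists. The entries of $p$ are the {\em observables}.
\end{definition}

No regularity is required of $p$. Affine terms can be absorbed by a constant observable, so the case $m=0$, $h(x)=x$ is the problem studied in~\cite{bc}.

\begin{definition}[Observation space]
The {\em observation space} $W$ of~\eqref{eq:sys} is the linear span of all the polynomials $D_wh_j$. Its {\em degree sequence} is
\[
\delta_k:=\max\big(\{0\}\cup\{\deg D_wh_j : |w|\le k,\ 1\le j\le q\}\big).
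\]
\end{definition}

The problem with inputs cannot be solved by examining constant inputs one at a time.

\begin{example}
Let $h(x)=x$ and
\[
\dot x_1=x_4x_2,\qquad \dot x_2=x_4x_3+ux_4x_1,\qquad \dot x_3=-ux_4x_2,\qquad \dot x_4=0 .
\]
For each constant $u$, the third time derivative of $x$ vanishes, so the resulting autonomous system is super-linearizable. However, $(D_1D_0)^kx_1=x_4^{2k}x_1$, so $W$ is infinite-dimensional.
\end{example}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an integer $C=C(n,d)$, computable from $n$ and $d$, such that the following holds. Let $f_0,\dots,f_m,h$ be real polynomial maps on $\R^n$ of degree at most $d$. Then these conditions are equivalent:
\begin{enumerate}
\item system~\eqref{eq:sys} is bilinearly super-linearizable;
\item the sequence $\delta_k$ is bounded;
\item $\delta_k/k\to0$.
\end{enumerate}
If the system has height at most $H$, they are also equivalent to
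\begin{enumerate}
\item[4.] $\delta_k\le(2H)^C$ for all $k$.
\end{enumerate}
Bilinear super-linearizability is decidable for systems with rational coefficients.
\end{theorem}

The constant does not depend on the numbers of inputs and outputs. Applying the theorem on the cotangent bundle gives our second result.

\begin{theorem}\label{thm:lie}
Let $\mathfrak L$ be the Lie algebra generated by polynomial vector fields $f_0,\dots,f_m$ on $\R^n$ of degree at most $d$.
\begin{enumerate}
\item $\mathfrak L$ is finite-dimensional if and only if the brackets of length $k$ in the generators have degree at most $o(k)$.
\item If the generators have height at most $H$ and $\dim\mathfrak L<\infty$, then $\dim\mathfrak L\le(2H)^{C'}$, where $C'$ is computable from $n$ and $d$.
\item For generators with rational coefficients, it is decidable whether $\mathfrak L$ is finite-dimensional, and whether it is nilpotent.
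\end{enumerate}
\end{theorem}

The polynomial dependence on $H$ cannot be avoided. For Theorem~\ref{thm:main}, this is shown by~\eqref{eq:ex}. For Theorem~\ref{thm:lie}, it is shown by the next example, whose planar case belongs to Lie's classification~\cite{gko}.

\begin{example}\label{ex:lie}
Let $n\ge2$ and $\partial_i=\partial/\partial x_i$. Take the generators
\[
\partial_1,\dots,\partial_n,\qquad X_i=x_i^2\partial_i+\lambda_ix_ix_n\partial_n\quad(1\le i<n).
\]
For a monomial $x^\alpha$ in $x_1,\dots,x_{n-1}$, we have $[X_i,x^\alpha\partial_n]=(\alpha_i-\lambda_i)x_ix^\alpha\partial_n$. Hence $\mathfrak L$ is infinite-dimensional unless every $\lambda_i$ lies in $\N$. In that case, a basis consists of the fields $\partial_i$, $X_i$, $[\partial_i,X_i]$ for $i<n$, and the fields $x^\alpha\partial_n$ with $0\le\alpha_i\le\lambda_i$. Taking all $\lambda_i=H$ gives quadratic generators of height at most $H$ with
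\[
\dim\mathfrak L=(H+1)^{n-1}+3(n-1).
\]
\end{example}

The dependence on the coefficients disappears when the lifting must reproduce the whole state.

\begin{theorem}\label{thm:state}
There is an integer $B=B(n,d)$, computable from $n$ and $d$, with the following property. A real system~\eqref{eq:sys} of degree at most $d$ with $h(x)=x$ is bilinearly super-linearizable if and only if $\delta_K\le B$, where $K=\binom{n+B}{n}$. In particular, for fixed $n,d,m$, these systems form a real algebraic set with computable equations.
\end{theorem}

\begin{remark}
Consider a family of systems whose coefficients are polynomials over $\Q$ in some real parameters. By Theorem~\ref{thm:state} and Tarski's theorem, one can decide whether some member has a bilinear lifting of its state. In contrast, no algorithm decides, for all such families in all dimensions, whether some member has a finite-dimensional Lie algebra. Indeed, given an integer polynomial $P$, add to Example~\ref{ex:lie} a variable $z$ and the fields $\partial_z$ and $P(\lambda)z^3\partial_z$. The algebra is then finite-dimensional exactly when $\lambda\in\N^{n-1}$ and $P(\lambda)=0$. The existence of such a $\lambda$ is undecidable~\cite{mat}.
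\end{remark}

\section{Proof of the Theorems and an Algorithm}\label{sec:proof}

\subsection{Proof of the Theorems}

We first recall the criterion of~\cite{fk}.

\begin{lemma}\label{lem:fk}
System~\eqref{eq:sys} is bilinearly super-linearizable if and only if $W$ is finite-dimensional.
\end{lemma}

\begin{proof}
If the entries of $p$ form a basis of $W$, then $D_ip=A_ip$ and $h=\Pi p$ for some constant matrices, and these give a lifting. Conversely, suppose that a lifting exists, and apply an input with $k$ constant pieces. Differentiate the final output once with respect to each duration, at zero, and compare coefficients in the input values. This gives $D_{i_1}\cdots D_{i_k}h=\Pi A_{i_k}\cdots A_{i_1}p$. So $W$ lies in the span of the entries of $p$.
\end{proof}

The theorems rest on two propositions. The first bounds the number of blocks that have to be considered. The second controls the growth of the degree within a block.

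\begin{proposition}\label{prop:blocks}
Suppose that $\delta_k/k\to0$. If $\deg D_wh_j\le B$ for all $j$ and all words with at most $n$ blocks, then the same bound holds for all words.
\end{proposition}

The proof passes to a nilpotent limit of the system far from the origin. It then combines Fliess's notion of Lie rank~\cite{fliess} with the dimension-raising argument in Krener's proof of Chow's theorem~\cite{krener}.

\begin{proof}
Let $g$ be a nonzero output, and fix an irrational $s>0$. The quantity $\deg D_wg-s|w|$ tends to $-\infty$ as $|w|\to\infty$, so it has a maximum $M$, attained at some word $w^*$. Since $s$ is irrational, all maximizing words have the same length $N$. We will find a maximizing word with at most $n$ blocks. This gives $M\le B$, hence $\deg D_wg\le B+s|w|$ for all $w$, and letting $s\to0$ finishes the proof.

\xc{The limit.} Choose $x^*\in\C^n$ at which the leading form of $D_{w^*}g$ does not vanish, and set
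\[
\sigma(w):=\lim_{\rho\to+\infty}\rho^{-M-s|w|}\,(D_wg)(\rho x^*).
\]
This limit exists for every word. It is zero unless $w$ is maximizing, and $\sigma(w^*)\ne0$. Extend $w\mapsto D_w$ and $\sigma$ linearly to the free associative $\C$-algebra on the letters.

Let $P_0,\dots,P_n$ be homogeneous Lie polynomials in the letters, and let $w_0,\dots,w_n$ be words. Each $D_{P_i}$ is the Lie derivative along a polynomial vector field. Any $n+1$ such fields are linearly dependent over $\C(x)$, so
\[
\det\big(D_{P_i}D_{w_j}g\big)_{0\le i,j\le n}=0 .
\]
Evaluate this matrix at $\rho x^*$. Multiply row $i$ by $\rho^{-M-s|P_i|}$ and column $j$ by $\rho^{-s|w_j|}$, and let $\rho\to+\infty$. We obtain
\begin{equation}\label{eq:rank}
\det\big(\sigma(P_iw_j)\big)_{0\le i,j\le n}=0 .
\end{equation}

Let $\mathcal U$ be the quotient of the free algebra by the words of length greater than $N$. The form $\sigma$ descends to $\mathcal U$. Let $\mathfrak g\subset\mathcal U$ be the nilpotent Lie algebra generated by the letters. By~\eqref{eq:rank}, the subspace
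\[
\mathfrak h:=\{P\in\mathfrak g:\sigma(P\,\mathcal U)=0\}
\]
has codimension at most $n$ in $\mathfrak g$. Moreover,
\begin{equation}\label{eq:inv}
\sigma(\exp(P)\,v)=\sigma(v)\qquad\text{for all }P\in\mathfrak h,\ v\in\mathcal U .
\end{equation}

\xc{Raising the dimension.} The set $G=\exp\mathfrak g\subset\mathcal U$ is an algebraic group, and $\exp:\mathfrak g\to G$ is an isomorphism of varieties. Thus $Z_0:=\exp\mathfrak h$ is closed and irreducible, of codimension at most $n$ in $G$. Suppose that $Z_{j-1}$ is not stable under right multiplication by some group $\exp(\C a_{i_j})$. We then let $Z_j$ be the Zariski closure of $Z_{j-1}\exp(\C a_{i_j})$. It is irreducible and strictly contains $Z_{j-1}$, so it has larger dimension. The construction therefore stops at some $Z_\ell$ with $\ell\le n$.

The set $Z_\ell$ contains $1$ and is stable under all the groups $\exp(\C a_i)$. Writing $w^*=a_{j_1}\cdots a_{j_N}$, we see that $Z_\ell$ contains $\exp(t_1a_{j_1})\cdots\exp(t_Na_{j_N})$ for all $t_1,\dots,t_N$. The value of $\sigma$ on this product is a polynomial in which $t_1\cdots t_N$ has coefficient $\sigma(w^*)\neq0$. So $\sigma$ does not vanish identically on $Z_\ell$.

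The set $Z_0\exp(\C a_{i_1})\cdots\exp(\C a_{i_\ell})$ is dense in $Z_\ell$. By~\eqref{eq:inv}, the polynomial $\sigma\big(\exp(t_1a_{i_1})\cdots\exp(t_\ell a_{i_\ell})\big)$ is therefore nonzero. Hence $\sigma(a_{i_1}^{k_1}\cdots a_{i_\ell}^{k_\ell})\ne0$ for some exponents. This word is maximizing and has at most $n$ blocks.
\end{proof}

We turn to a single block. Let $f$ be a complex polynomial vector field and $D=\cL_f$. For a polynomial $g$, put
\[
\hat g:=\sum_{k\ge0}D^kg\,\frac{t^k}{k!}\in\C[x][[t]] .
\]
Then $\hat x=(\hat x_1,\dots,\hat x_n)$ is the formal flow of $f$, and $\hat g=g(\hat x)$.

Fix an irrational $s>0$. Let $\cT_s$ be the ring of series $y=\sum y_kt^k\in\C(x)[[t]]$ with $\deg y_k-sk\to-\infty$. Here the degree of a rational function is that of its numerator minus that of its denominator. For $y\ne0$, the maximum of $\deg y_k-sk$ is attained at exactly one $k$, which we call the {\em index} $\ind y$. We let $|y|$ be the exponential of this maximum.

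Dominant terms multiply. Hence $|\cdot|$ is an ultrametric absolute value, trivial on $\C$, and the index is additive. Both extend to the fraction field $F_s\subset\C(x)((t))$ of $\cT_s$. Write $y\equiv y'$ if $|y-y'|<1$, and let $\theta=t\,\partial/\partial t$. For all nonzero $y\in F_s$ and $j\ge0$,
\begin{equation}\label{eq:theta}
|\theta y|\le|y|\qquad\text{and}\qquad \theta^jy/y\equiv(\ind y)^j .
\end{equation}
For $j=1$, this is clear on $\cT_s$ and passes to quotients. The general case follows by induction.

The index is the analogue of the central index of Wiman--Valiron theory~\cite{hayman}, and absolute values of this kind are standard for linear differential equations~\cite{kx}. We will show that the index of $\hat g$ is a critical value at infinity of a rational function, in the spirit of~\cite{kos}.

\begin{proposition}\label{prop:index}
Let $\lambda$ denote the vector of coefficients of a pair $(f,g)$ of degree at most $d$ in $n$ variables. From $n$ and $d$, one can compute a finite set $\mathcal Q\subset\Z[\lambda,T]$ and an integer $N_*\geq 0$ with the following properties. For every complex pair $(f,g)$ with $g$ nonconstant, and every irrational $s>0$:
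\begin{enumerate}
\item[(a)] if $\hat g\in\cT_s$, then there is $Q\in\mathcal Q$ such that $Q(\lambda,\cdot)$ is a nonzero polynomial having $\ind\hat g$ as a root;
\item[(b)] if $\hat x_1,\dots,\hat x_n\in\cT_s$, then $\ind\hat g\le N_*$.
\end{enumerate}
\end{proposition}

We use resolution of singularities~\cite{hironaka} in the following constructive form~\cite{bm,bgmw}. Let $Y\to S$ be a morphism of integral affine varieties over $\Q$, and let finitely many nonzero rational functions on $Y$ be given. One can compute a smooth variety $X$, projective over $S$ and birational to $Y$ over $S$, on which these functions are morphisms to $\mathbb P^1$ with zeros and poles contained in a simple normal crossing divisor.

\begin{proof}
By induction on dimension, it suffices to take an integral subvariety $\Lambda$ of the coefficient space, defined over $\Q$, and to treat the complex points of a computable dense open subset of it. We may assume that $\Lambda$ is smooth and affine, and that $g$ is not identically zero over $\Lambda$.

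We prove both parts together. Let $S=\Lambda$ for (a), and $S=\operatorname{Spec}\Q$ for (b). Differentials and tangent vectors are taken relative to $S$. Thus $\lambda$ is held fixed in (a) and may vary along $\Lambda$ in (b).

\xc{Step 1: The polynomial $Q$.} Let $Y=\Lambda\times\mathbb A^n\times\mathbb A^1$, with coordinates $(\lambda,x,t)$, and let $\Theta=t(\partial_t+D)$. Define rational functions and forms on $Y$ by
\[
\psi_1=\Theta g/g,\qquad \psi_{j+1}=\Theta\psi_j,\qquad \omega_0=dg/g,\qquad \omega_j=d\psi_j\quad(j\ge1).
\]
Let $\mu\geq 0$ be the least integer such that $dt,\omega_0,\dots,\omega_\mu$ are linearly dependent over $\Q(Y)$. There are rational functions $c_j$ and $b$ with
\begin{equation}\label{eq:rel}
\sum_{j=0}^\mu c_j\omega_j=b\,\frac{dt}{t},\qquad c_\mu=1 .
\end{equation}
Apply resolution to the nonzero functions among $t,g,\psi_1,\dots,\psi_{\mu+1}$. We obtain a variety $X$ and a divisor $E$. Call {\em strata} the variety $X$ and the intersections of components of $E$. By generic smoothness, after shrinking $S$ all strata are smooth over $S$. The sheaf $\Omega^1_{X/S}(\log E)$ is then locally free.

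Consider the finite critical values of $\psi_1$ on the fibers of the strata over $S$. In characteristic zero, a function is constant on each component of its critical locus. So these values form a constructible subset of $S\times\mathbb A^1$ with finite fibers over $S$. After shrinking $S$ again, elimination gives an integer polynomial $Q(\lambda,T)$ that vanishes on this subset, with $Q(\lambda,\cdot)\ne0$ for all $\lambda\in\Lambda(\C)$. In case (b), $Q$ does not involve $\lambda$. In both cases, it is therefore enough to prove that
\begin{equation}\label{eq:goal}
Q(\lambda,N)=0,\qquad\text{where } y:=\hat g\text{ and }N:=\ind y .
\end{equation}

Choose a dense open set $V\subset Y$ that is identified with an open subset of $X\setminus E$, on which the $c_j$ and $b$ are regular, and on which $dt,\omega_0,\dots,\omega_{\mu-1}$ are pointwise independent. Shrink $\Lambda$ so that $V$ meets every fiber of $Y\to\Lambda$. All these constructions are effective, and none involves $s$.

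Now fix $\lambda\in\Lambda(\C)$ and $s$ satisfying the hypothesis of (a) or (b). Consider the point $\gamma=(\lambda,\hat x,t)$ of $Y$ with values in $\C(x)((t))$. Since $\hat x=x+O(t)$, substituting $\hat x$ for $x$ is injective on $\C[x,t]$. Hence $\gamma$ lies in $V$. The substitution turns $\Theta$ into $\theta$, so $\psi_j(\gamma)=\theta^{j-1}(\theta y/y)$. By~\eqref{eq:theta},
\begin{equation}\label{eq:psi}
\psi_1(\gamma)\equiv N,\qquad \psi_j(\gamma)\equiv0\quad(j\ge2).
\end{equation}

\xc{Step 2: The variations lie in $\cT_s$.} Let $\xi$ run over $\partial/\partial x_1,\dots,\partial/\partial x_n$ and, in case (b), also over a basis of the tangent space of $\Lambda$ at $\lambda$. The coefficients of $y$ are polynomial in $(\lambda,x)$, so $\xi y$ is defined. We claim that $\xi y\in\cT_s$. This is clear for $\partial/\partial x_i$, which does not increase degrees.

In case (b), let $J=\partial\hat x/\partial x$ and $\Delta=\det J\in\cT_s$. Liouville's formula gives $\theta\Delta/\Delta=t\,(\operatorname{div}f)(\hat x)$. The right side is zero or has positive index. If $\ind\Delta$ were positive, the left side would be nonzero of index zero, by~\eqref{eq:theta}. So $\ind\Delta=0$. As $\Delta$ has constant term $1$, we get $|\Delta-1|<1$, and the geometric series inverts $\Delta$ in $\cT_s$. Thus $J^{-1}$ has entries in $\cT_s$. For $\xi$ tangent to $\Lambda$, variation of constants gives
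\[
\xi\hat x=J\int_0^tJ^{-1}\,(\xi f)(\hat x)\,dt .
\]
Integration preserves $\cT_s$, and the claim follows from the chain rule.

\xc{Step 3: The coefficients of~\eqref{eq:rel}.} Since $\partial\hat x/\partial x=I+O(t)$, the vectors $\xi\gamma$ span the kernel of $dt$ in the relative tangent space at $\gamma$. Each $\xi$ commutes with $\theta$, so
\[
\omega_j(\xi\gamma)=\theta^j(\xi y/y)\qquad(j\ge0).
\]
By~\eqref{eq:rel}, every $\eta=\xi y/y$ solves the $\C(x)$-linear equation
\begin{equation}\label{eq:ode}
\sum_{j=0}^\mu c_j(\gamma)\,\theta^j\eta=0 .
\end{equation}
By the choice of $V$, the matrix $\big(\theta^j(\xi y/y)\big)_{j<\mu,\,\xi}$ has rank $\mu$. So $\mu$ of the series $\xi y$ are linearly independent over $\C(x)$. Call them $z_i=\sum_kz_{i,k}t^k$, for $1\le i\le\mu$.

Their span has a basis with distinct indices. To see this, choose $k_1<\dots<k_\mu$ maximizing $\deg\det(z_{i,k_j})-s\sum_jk_j$. The maximum exists by Step 2. Change basis so that $(z_{i,k_j})$ is the identity matrix. Any other coefficient $z_{i,k}$ is then, up to sign, the minor in which $k$ replaces $k_i$. Maximality gives $\deg z_{i,k}-sk\le-sk_i$, so $\ind z_i=k_i$.

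Substitute $\eta=z_i/y$ in~\eqref{eq:ode} and divide by $\eta$. This gives $\mu$ linear equations for $c_0(\gamma),\dots,c_{\mu-1}(\gamma)$. By~\eqref{eq:theta}, their matrix is congruent to the Vandermonde matrix of the distinct integers $k_i-N$. Cramer's rule shows that $c_j(\gamma)\in F_s$ and $c_j(\gamma)\equiv\bar c_j$, where
\[
\sum_j\bar c_jT^j=\prod_{i=1}^\mu\big(T-(k_i-N)\big).
\]
This polynomial has no multiple root. Therefore
\begin{equation}\label{eq:simple}
(\bar c_0,\bar c_1)\ne(0,0).
\end{equation}

\xc{Step 4: The index is a critical value.} Extend the absolute value from $F_s$ to $\C(x)((t))$ in any way. Let $\cO$ be its valuation ring and $\mathfrak m$ the maximal ideal. Since $\C\subset\cO$ and $X$ is proper over $S$, the point $\gamma$ extends to a morphism $\operatorname{Spec}\cO\to X$. Let $\zeta$ be the image of the closed point, and let $\pi_1,\dots,\pi_\ell$ be local equations of the components of $E$ through $\zeta$. Near $\zeta$,
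\[
t=\text{unit}\cdot\prod\pi_i^{\alpha_i},\qquad g=\text{unit}\cdot\prod\pi_i^{\beta_i},\qquad\alpha,\beta\in\Z^\ell .
\]
Taking absolute values at $\gamma$ gives
\[
\sum\alpha_i\log|\pi_i(\gamma)|=-s,\qquad \sum\beta_i\log|\pi_i(\gamma)|=\deg y_N-sN .
\]
We have $\deg y_N-sN\ge\deg g\ge1$, so $\deg y_N\ne0$. The two right sides are thus linearly independent over $\Q$. Hence $\alpha$ and $\beta$ are linearly independent.

Let $\mathcal M$ be the free $\cO$-module obtained by pulling back $\Omega^1_{X/S}(\log E)$. It contains $dt/t$ and $\omega_0$. By~\eqref{eq:psi}, the function $\psi_1$ is regular at $\zeta$ with value $N$, so $\omega_1\in\mathcal M$. For $2\le j\le\mu$, the form $\omega_j$ is zero or equals $\psi_j\cdot d\psi_j/\psi_j$, so it lies in $\mathfrak m\mathcal M$. The left side of~\eqref{eq:rel} therefore lies in $\mathcal M$. Since $\alpha\ne0$, we have $dt/t\notin\mathfrak m\mathcal M$, and so $b(\gamma)\in\cO$. Reducing~\eqref{eq:rel} modulo $\mathfrak m$ gives
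\[
\bar c_0\,\frac{dg}{g}+\bar c_1\,d\psi_1=\bar b\,\frac{dt}{t}\qquad\text{in }\mathcal M/\mathfrak m\mathcal M .
\]
Taking residues along the divisors $\pi_i=0$ yields $\bar c_0\beta=\bar b\alpha$. Hence $\bar c_0=\bar b=0$. By~\eqref{eq:simple}, $\bar c_1\ne0$, so $d\psi_1=0$ in $\mathcal M/\mathfrak m\mathcal M$. This says that $\zeta$ is a critical point, relative to $S$, of the restriction of $\psi_1$ to the stratum $\pi_1=\dots=\pi_\ell=0$. The critical value is $N$, which proves~\eqref{eq:goal}.
\end{proof}

Define
\[
v_f(g):=\sup_k\,\deg\cL_f^kg .
\]
This is the degree in $x$ of $\hat g$. The polynomials with $v_f(g)<\infty$ form a ring, which $g\mapsto\hat g$ embeds in the domain $\C[[t]][x]$. On this ring,
\begin{equation}\label{eq:v}
v_f(gg')=v_f(g)+v_f(g'),\qquad v_f(g+g')\le\max\{v_f(g),v_f(g')\},
\end{equation}
and $v_f(g)\ge0$ for $g\ne0$.

\begin{corollary}\label{cor:one}
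Let $f$ and $g$ have degree at most $d$.
\begin{enumerate}
\item[(a)] If $\deg\cL_f^kg\le o(k)$, then $v_f(g)<\infty$. If, moreover, $(f,g)$ has height at most $H$, then $v_f(g)\le(2H)^{C_0}$, with $C_0$ computable from $n$ and $d$.
\item[(b)] If $v_f(x_j)<\infty$ for all $j$, then $v_f(x_j)\le1+(d-1)N_*$ for all $j$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), we may assume that $g$ is nonconstant. We have $\hat g\in\cT_s$ for every irrational $s>0$. Let $N(\lambda)$ be the largest integer root of the nonzero polynomials $Q(\lambda,\cdot)$, for $Q\in\mathcal Q$. Each Lie derivative raises the degree by at most $d-1$. So Proposition~\ref{prop:index}(a) gives
\[
\deg\cL_f^kg-sk\le\deg g+(d-1)N(\lambda)\qquad\text{for all }k .
\]
Letting $s\to0$ bounds $v_f(g)$ by the right side. A nonzero integer root of an integer polynomial divides its lowest nonzero coefficient. Thus, for height at most $H$, the number $N(\lambda)$ is bounded by a computable polynomial in $H$. Part (b) follows in the same way from Proposition~\ref{prop:index}(b).
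\end{proof}

Applying the corollary afresh to each block would not give a bound polynomial in $H$, because $C_0$ depends on the degree of $g$. We instead apply its quantitative part only to a transcendence basis of small degree.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Conditions 1 and 2 are equivalent by Lemma~\ref{lem:fk}. Clearly 4 implies 2, and 2 implies 3. Assume 3. We derive a bound on $\delta_k$, which has the form in 4 when the height is at most $H$. We may assume that some output is nonconstant.

Write $v_i=v_{f_i}$. For each $g\in W$, there is $k_0$ with $\deg D_i^kg\le\delta_{k+k_0}$ for all $k$. So $v_i(g)<\infty$ by Corollary~\ref{cor:one}(a).

\xc{A transcendence basis.} Let $L_k\subset\C(x)$ be the field generated over $\C$ by the $D_wh_j$ with $|w|\le k$. The transcendence degree can increase at most $n$ times, so $L_{k+1}$ is algebraic over $L_k$ for some $k\le n$. Each $D_i$ then maps $L_k$ into its algebraic closure in $\C(x)$. Differentiating minimal polynomials shows that $D_i$ preserves this closure, which therefore contains $W$. Hence there are algebraically independent $g_1,\dots,g_l$, each of the form $D_wh_j$ with $|w|\le n$, over which every element of $W$ is algebraic. Here $1\le l\le n$. Put
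\[
B_0:=\max\big\{(n+1)d,\ \max_{i,j}v_i(g_j)\big\}<\infty .
\]
The $g_j$ have degree at most $(n+1)d$. If the system has height at most $H$, they have height at most $cH^{n+1}$, with $c$ computable from $n$ and $d$. In that case, Corollary~\ref{cor:one}(a) gives
\begin{equation}\label{eq:B0}
B_0\le(2H)^{C_1},
\end{equation}
with $C_1$ computable from $n$ and $d$.

\xc{One block.} We claim that for all $g\in W$ and $e\ge B_0$,
\begin{equation}\label{eq:oneblock}
\deg g\le e\quad\Longrightarrow\quad v_i(g)\le e^{n+1}.
\end{equation}
Let $g\ne0$. The closure of the image of $(g_1,\dots,g_l,g):\C^n\to\C^{l+1}$ is an irreducible hypersurface. Its degree is at most $e^n$. Indeed, the preimage of a general line is defined by $l$ equations of degree at most $e$, so it has at most $e^l$ components by B\'ezout's inequality. The equation of the hypersurface gives a relation
\[
R_\nu g^\nu+\dots+R_1g+R_0=0,
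\]
where each $R_j$ is a polynomial of degree at most $e^n$ in $g_1,\dots,g_l$. By algebraic independence, $\nu\ge1$ and $R_\nu\ne0$. By~\eqref{eq:v}, there is $j<\nu$ with
\[
v_i(R_\nu)+\nu\,v_i(g)\le v_i(R_j)+j\,v_i(g).
\]
Since $v_i(R_\nu)$ and $v_i(g)$ are nonnegative, we get $v_i(g)\le v_i(R_j)\le e^nB_0$. This proves~\eqref{eq:oneblock}.

\xc{All words.} By~\eqref{eq:oneblock} and induction, a word with at most $j$ blocks, applied to an output, gives a polynomial of degree at most $B_0^{(n+1)^j}$. Proposition~\ref{prop:blocks} now yields
\[
\delta_k\le B_0^{(n+1)^n}\qquad\text{for all }k .
\]
This proves 2. With~\eqref{eq:B0}, it proves 4 for $C=(n+1)^nC_1$. The decision procedure is given in Section~\ref{sec:alg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lie}]
To a vector field $X$ on $\R^n$, attach the function $h_X(x,p)=p^\top X(x)$ on $\R^{2n}$. Let
\[
\tilde f_i(x,p)=\Big(f_i(x),\,-\frac{\partial f_i}{\partial x}(x)^\top p\Big).
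\]
A direct computation gives $\cL_{\tilde f_i}h_X=h_{[f_i,X]}$. The algebra $\mathfrak L$ is spanned by the brackets $[f_{i_1},[f_{i_2},\dots,[f_{i_{k-1}},f_{i_k}]\dots]]$, and those of length $k$ span all brackets of that length. So $X\mapsto h_X$ identifies $\mathfrak L$ with the observation space of the system with vector fields $\tilde f_i$ and outputs $h_{f_j}$, and it raises degrees by one. This system has $2n$ states and degree at most $d+1$. It has height at most $dH$ if the $f_i$ have height at most $H$.

Items 1 and 2 follow from Theorem~\ref{thm:main}, since the vector fields of degree at most $B$ span a space of dimension at most $n(B+1)^n$. The algorithm of Section~\ref{sec:alg} decides finite-dimensionality and, in the positive case, returns a basis. A finitely generated nilpotent Lie algebra is finite-dimensional, and nilpotency can be tested on a basis. This gives item 3.
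\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
Let $b=1+(d-1)N_*$ and $B=b^n$. Suppose that $\dim W<\infty$. By Corollary~\ref{cor:one}(b) and~\eqref{eq:v}, we have $v_{f_i}(g)\le b\deg g$ for every polynomial $g$. So words with at most $n$ blocks, applied to the $x_j$, give degree at most $B$. By Proposition~\ref{prop:blocks}, $\delta_k\le B$ for all $k$.

Conversely, suppose that $\delta_K\le B$. Let $W_k$ be the span of the $D_wx_j$ with $|w|\le k$. The nonzero spaces $W_0\subset\dots\subset W_K$ lie in a space of dimension $K$, so two consecutive ones coincide. That space is stable under every $D_i$, and hence equals $W$.

Finally, the condition $\delta_K\le B$ is the vanishing of finitely many coefficients of the $D_wx_j$. These are integer polynomials in the coefficients of the system.
\end{proof}

\subsection{Algorithm for Bilinear Super-linearization}\label{sec:alg}

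Multiplying a vector field or an output by a nonzero constant does not change $W$. Rational coefficients can therefore be cleared before Theorem~\ref{thm:main} is applied.

\mab{Input:} Polynomial maps $f_0,\dots,f_m,h$ with rational coefficients.

\xc{Step 1:} Let $d$ bound the degrees, and let $H$ bound the height after denominators are cleared. Compute $B=(2H)^{C(n,d)}$.

\xc{Step 2:} Let the list $p$ be a basis of the span of the outputs.

\xc{Step 3:} While some entry $g$ of $p$ has not been processed, do the following for $i=0,\dots,m$:
\begin{enumerate}
\item[\em 3.1:] If $\deg D_ig>B$, stop and report that no lifting exists.
\item[\em 3.2:] If $D_ig$ is not in the span of $p$, append it to $p$.
\end{enumerate}

\mab{Output:} The observables $p$, and the matrices defined by $D_ip=A_ip$ and $h=\Pi p$.

\medskip

The list stays linearly independent and of degree at most $B$, so it has at most $\binom{n+B}{n}$ entries and the procedure terminates. A negative answer is correct by condition 4 of Theorem~\ref{thm:main}. Otherwise $p$ is a basis of $W$, and the proof of Lemma~\ref{lem:fk} shows that the lifting has the least possible dimension. For fixed $n$ and $d$, the number of arithmetic operations is polynomial in $H$, $m$ and $q$.

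For system~\eqref{eq:ex}, Step 3 produces multiples of $x_2,\ x_1x_2,\ x_1^2x_2,\dots$ in turn. When $\lambda=2$, it stops after three entries, and~\eqref{eq:exlift} becomes
\[
\dot z_0=-2uz_1,\qquad \dot z_1=z_0-uz_2,\qquad \dot z_2=2z_1,\qquad y=z_0 .
\]
The example also shows how Proposition~\ref{prop:index} anticipates the stopping time. For $f=f_1$, $g=x_2$ and $\lambda\ne0$, we find
\[
\hat g=x_2(1-tx_1)^\lambda,\qquad \psi_1=-\lambda tx_1,\qquad \psi_2=\psi_1-\psi_1^2/\lambda .
\]
By~\eqref{eq:psi}, whenever $\hat g\in\cT_s$, its index is a root of $T(T-\lambda)$. Two differentiations thus identify the only order at which the equations~\eqref{eq:exlift} can close.

\section{Summary and Outlook}\label{sec:end}

For polynomial control systems with rational coefficients, we have shown how to decide whether an exact bilinear lifting exists and whether the Lie algebra is finite-dimensional. The proof reduces arbitrary words in the vector fields to words with $n$ blocks, and controls each block through finitely many critical values. For fixed dimension and degree, the resulting bounds are polynomial in the height. For liftings of the whole state, they are independent of the coefficients.

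The exponent $C(n,d)$ comes from resolution of singularities, and we have given no explicit estimate for it. A positive answer of the algorithm does not use its value, but a practical negative test would need one. Example~\ref{ex:lie} shows that the exponent in Theorem~\ref{thm:lie} is at least $n-1$ for $d\geq 2$, and its true order of growth remains to be found. Our argument also uses that the operators $D_i$ are derivations of a commutative ring. It does not cover Lie algebras generated by differential operators of higher order, such as the estimation algebras of nonlinear filtering.

\end{document}
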